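# The Puri–Rubin and Rossberg characterizations for randomly censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spacings of a randomly censored sample are censored in a dependent way, so tests based on the Puri–Rubin characterization have been adapted to such data with inverse probability weights. We show that the characterization does not need the weights. Let the lifetimes be absolutely continuous, and let the right censoring be independent and leave some failures observable. Then the uncorrected hazard rate of a spacing between consecutive order statistics equals that of the corresponding minimum if and only if the lifetime hazard is constant on the observable range. No other condition is placed on the censoring distribution. The analogous statement for lack of memory at an independent random time is false. As an application we obtain an exponentiality test with a bounded kernel. Under the same assumptions it has the correct asymptotic level and is consistent against every alternative that the data can distinguish from the null hypothesis.

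## 1 Introduction

Many tests of exponentiality rest on the equality in distribution of two statistics. Puri and Rubin (1970) proved that, for i.i.d. non-negative absolutely continuous variables, $|X_1'-X_2'|$ is distributed as $X_1'$ only in the exponential case. Rossberg (1972) treated a general spacing between consecutive order statistics, under an additional condition. Both results follow from the solution of the integrated Cauchy functional equation, which also covers laws without a density (see Lau and Rao (1982), Rao and Shanbhag (1996)). These theorems concern complete samples. For a characterization from type II censored samples, see Xu and Yang (1995).

In survival analysis, lifetimes are usually randomly censored. Cuparić and Milošević (2020) adapted the Puri–Rubin tests to this setting by inverse probability of censoring weights (IPCW). Kaplan–Meier versions of other exponentiality tests were studied by Bothma et al. (2020), and an imputation approach by Cuparić and Milošević (2024). All these methods first reconstruct the complete-data distribution, and this has a price. The IPCW limit theory assumes that the censoring survival function $K_c$ never vanishes and, among other conditions, that $\int dF/K_c<\infty$. This excludes studies with bounded follow-up. In the Koziol–Green model it also excludes censoring rates of one half or more.

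There is a good reason for the weights. The later the first failure occurs, the less follow-up remains for the second. The spacing is therefore dependently censored, and the usual hazard estimator applied to it is in general inconsistent. This effect is well known for gap times (Wang and Wells (1998), Lin, Sun and Ying (1999)). Under exponentiality, however, the bias vanishes. For testing, the relevant question is thus a different one: *can the bias make a non-exponential distribution satisfy the Puri–Rubin identity?* We have not found this question in the literature.

Our main aim is to show that, for absolutely continuous lifetimes, it cannot. This holds for every distribution of the independent censoring time and for every spacing in Rossberg's family. The censored identity is in general not a convolution equation, and we solve it through a Harnack inequality. We also show that another classical consequence of the Lau–Rao theorem is destroyed by censoring.

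Our second aim is to derive a Puri–Rubin test that needs no integrability conditions. Omnibus tests for censored data can be built on other principles (see Hjort (1990), Fernández and Gretton (2019), Escanciano and de Uña-Álvarez (2026)), and we do not claim to outperform them.

Section 2 contains the characterization and the counterexample. The test is studied in Section 3, and Section 4 gives a short efficiency comparison. The proofs are collected in the Appendix.

## 2 Characterizations under random censoring

Let $X_1',X_2',\dots$ be i.i.d. positive lifetimes with an absolutely continuous distribution function $F$, density $f$ and hazard rate $\lambda=f/(1-F)$. Let $C_1,C_2,\dots$ be i.i.d. censoring times with values in $(0,\infty]$, independent of the lifetimes. Their survival function $K_c(x)=P(C_1>x)$ is arbitrary. We observe $Z_i=(X_i,\delta_i)$, where $X_i=\min\{X_i',C_i\}$ and $\delta_i=I\{X_i'\le C_i\}$. Put

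$$H(x)=P(X_1>x),\qquad \tau=\sup\{x:H(x)>0\},\qquad m=fK_c,\qquad W(x)=\int_0^x m(s)\,ds,$$

with $W(x)=0$ for $x<0$. Thus $m$ is the sub-density of the uncensored observations. It equals $\lambda H$ on $(0,\tau)$ and vanishes beyond $\tau$. Throughout we assume that $P(\delta_1=1)>0$. The data carry no information about $\lambda$ beyond $\tau$.

Fix integers $k,r\ge1$ and order $k+r$ observations as $X_{(1)}\le\dots\le X_{(k+r)}$. Let $\mathcal E$ be the event that the first $k$ of them are uncensored. Let $D=X_{(k+1)}-X_{(k)}$, and let $\Delta$ be the indicator attached to $X_{(k+1)}$. On $\mathcal E$, the pair $(D,\Delta)$ is a right-censored observation of $X'_{(k+1)}-X'_{(k)}$.

Write $\nu=kW^{k-1}m$ and

$$A(x)=\int_0^\infty \nu(s)H^{r-1}(s+x)\,m(s+x)\,ds,\qquad B(x)=\int_0^\infty\nu(s)H^r(s+x)\,ds .$$

Conditioning on the $k$th failure time gives

$$P(\mathcal E,\ D>x)=\binom{k+r}{k}B(x),\qquad P(\mathcal E,\ D\in dx,\ \Delta=1)=\binom{k+r}{k}\,rA(x)\,dx .$$

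Hence the *crude hazard rate* of the spacing is $rA/B$. This is the quantity targeted by the Nelson–Aalen estimator when the dependence is ignored. The minimum of $r$ lifetimes has hazard rate $r\lambda$. The two rates agree almost everywhere on $\{B>0\}$ exactly when

$$A(x)=\lambda(x)B(x)\quad\text{for almost all }x\in(0,\tau). \tag{1}$$

**Theorem 2.1.** *Let $F$ be absolutely continuous, let the censoring be independent with $P(\delta_1=1)>0$, and let $k,r\geq1$. Then (1) holds if and only if $\lambda$ is almost everywhere constant on $(0,\tau)$. In particular, if $\tau=\infty$, then (1) holds if and only if $F$ is exponential.*

No smoothness, boundedness or moment condition is imposed on $f$. The censoring distribution may have atoms or bounded support. Lifetime distributions with a singular part are not covered.

**Remark 2.1.** For $K_c\equiv1$, identity (1) says that $X'_{(k+1)}-X'_{(k)}$ is distributed as $\min\{X_1',\dots,X_r'\}$. We recover Rossberg's characterization for absolutely continuous laws, and that of Puri and Rubin when $k=r=1$. If $K_c$ is exponential, then $K_c(s+x)=K_c(s)K_c(x)$, and (1) still integrates to a convolution equation for $(1-F)^r$. This reduction is not available for general $K_c$.

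One might expect all characterizations of this family to survive censoring. To see that they do not, let $V$ be an independent observed time with a strictly positive density $\nu_V$ on $(0,\infty)$. By Lau and Rao (1982), the conditional law of $X_1'-V$ given $X_1'>V$ is $F$ only if $F$ is exponential. Under censoring we observe $(X_1-V,\delta_1)$ on $\{X_1>V\}$. Equating its crude hazard rate with $\lambda$ gives

$$\int_0^\infty \nu_V(s)H(s+x)\big(\lambda(s+x)-\lambda(x)\big)\,ds=0,\qquad 0\le x<\tau. \tag{2}$$

**Theorem 2.2.** *There exist a smooth, strictly positive density $\nu_V$ on $(0,\infty)$, a censoring distribution and an absolutely continuous $F$ such that $\tau=1$, identity (2) holds, and $\lambda$ is continuous and non-constant on $[0,1)$.*

For $k=r=1$, identities (1) and (2) differ only in the law of the shift. In (1) that law is generated by the sample itself, and the identity forces it to be regular near zero.

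## 3 Test statistic and its asymptotic properties

We now take $k=r=1$ and test the composite hypothesis $H_0$ that $F$ is exponential with an unknown rate $\lambda_0$. The assumptions of Section 2 remain in force, and $K_c$ is fixed and unknown.

We compare a censored spacing with a third observation, in the manner of Gehan (1965). With $D=X_2-X_1$, define for $t\ge0$

$$g(Z_1,Z_2,Z_3;t)=\delta_1I\{D>0\}\Big(\delta_2I\{D<X_3\}e^{-tD}-\delta_3I\{X_3<D\}e^{-tX_3}\Big).$$

This kernel is bounded by one and contains no estimated quantity. Its mean is

$$\theta(t)=\int_0^\tau e^{-tx}H(x)\big(A(x)-\lambda(x)B(x)\big)\,dx. \tag{3}$$

By Theorem 2.1 and the uniqueness of Laplace transforms, $\theta\equiv0$ if and only if $\lambda$ is almost everywhere constant on $(0,\tau)$. For $a>0$ we therefore consider

$$U_n(t)=\frac{1}{n(n-1)(n-2)}\sum_{i,j,l\text{ distinct}}g(Z_i,Z_j,Z_l;t),\qquad M_{n,a}=\int_0^\infty U_n^2(t)e^{-at}dt .$$

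Let $\|\cdot\|$ be the norm of $\mathcal H=L^2(\mathbb R^+,e^{-at}dt)$, and put

$$w_t(y)=\int_0^y m(y-x)H(x)e^{-tx}dx-B(y)e^{-ty}.$$

**Theorem 3.1.** *Under $H_0$, for every censoring distribution, $\sqrt n\,U_n$ converges in distribution in $\mathcal H$ to a non-degenerate centered Gaussian element $\eta$ with*

$$\operatorname{cov}(\eta(t_1),\eta(t_2))=\int_0^\tau w_{t_1}(y)w_{t_2}(y)m(y)\,dy .$$

*Consequently $nM_{n,a}\xrightarrow{D}\sum_j\upsilon_jN_j^2$, where the $\upsilon_j$ are the eigenvalues of the covariance operator of $\eta$ and the $N_j$ are independent standard normal variables.*

The limit depends on $\lambda_0$ and $K_c$, so we use the standard multiplier bootstrap.

1. Let $U_{n,i}$ be the average of $g$ over the ordered triples that contain the index $i$, and put $\widehat\zeta_i=3(U_{n,i}-U_n)$.
2. Take independent standard normal $\xi_1,\dots,\xi_n$, independent of the data. Let $q_n^*$ be the conditional $(1-\alpha)$-quantile of $\|n^{-1/2}\sum_i\xi_i\widehat\zeta_i\|^2$.
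3. Reject $H_0$ if $nM_{n,a}>q_n^*$.

**Theorem 3.2.** *Let $0<\alpha<1$. Under the assumptions of Section 2, the rejection probability of this test*

*a) tends to $\alpha$ under $H_0$;*

*b) tends to one if $\lambda$ is not almost everywhere constant on $(0,\tau)$;*

*c) tends to a limit greater than $\alpha$ under the hazard rates $\lambda_0(1+\gamma/\sqrt n)$, for every bounded measurable $\gamma$ that is not almost everywhere constant on $(0,\tau)$.*

The class in b) cannot be enlarged. Any other alternative generates the same law of $Z_1$ as some exponential distribution.

## 4 Efficiency comparison

To see what is gained or lost by dropping the weights, we compare two linear statistics in the Koziol–Green model. Let $\lambda_0=1$ and $K_c(x)=e^{-\beta x}$, so that the censoring rate is $p=\beta/(1+\beta)$. The comparison is asymptotic, and no simulations are reported.

Write $\mathcal M_i(\phi)=\delta_i\phi(X_i)-\lambda_0\int_0^{X_i}\phi(y)\,dy$. Consider a statistic with influence function $\mathcal M_i(w)$, where $\int wm=0$. Its Pitman efficiency in the direction $\gamma$, relative to the score test with unknown scale, is the squared correlation of $w$ and $\gamma$ under the density proportional to $m$. We take $\gamma(y)=\log y$ for Weibull alternatives and $\gamma(y)=y$ for linear failure rate alternatives.

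For $U_n(0)$, the function $w_0(y)$ is proportional to $(z-\frac12)e^{-z}$, where $z=(1+\beta)y$. Its efficiencies are therefore $81/(10\pi^2)$ and $27/80$ for every $p<1$.

The natural competitor is the IPCW process $\widehat U_c^{\mathcal P}(t)$ of Cuparić and Milošević (2020) at $t=1$. For $p<1/2$, the martingale form of its influence function (see Akritas (2000)) has $w(y)=(\frac12-y)e^{-y}/K_c(y)$. Up to sign, the two statistics are thus asymptotically equivalent when there is no censoring. The efficiencies of the competitor are

$$\frac{3(1+\beta)}{8\pi^2v_\beta}\quad\text{and}\quad\frac{(1+\beta)^3}{64v_\beta},\qquad\text{where } v_\beta=\frac2{(3-\beta)^3}-\frac1{(3-\beta)^2}+\frac1{4(3-\beta)} .$$

**Table 1.** Pitman efficiencies. A dash means that the IPCW limit theorem does not apply.

| Alternative | Statistic | $p=0$ | $0.1$ | $0.2$ | $0.3$ | $0.4$ | $0.5\le p<1$ |
|---|---|---|---|---|---|---|---|
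| Weibull | $U_n(0)$ | 0.82 | 0.82 | 0.82 | 0.82 | 0.82 | 0.82 |
| Weibull | $\widehat U_c^{\mathcal P}(1)$ | 0.82 | 0.85 | 0.87 | 0.85 | 0.78 | – |
| Linear failure rate | $U_n(0)$ | 0.34 | 0.34 | 0.34 | 0.34 | 0.34 | 0.34 |
| Linear failure rate | $\widehat U_c^{\mathcal P}(1)$ | 0.34 | 0.43 | 0.56 | 0.72 | 0.89 | – |

Under moderate censoring the two statistics are close against Weibull alternatives, while the weighted one is better against a linear failure rate. The advantage of the unweighted statistic is that it keeps its validity and its efficiency at all censoring rates.

## Appendix – Proofs

### Proof of Theorem 2.1

If $\lambda$ is constant on $(0,\tau)$, then (1) is immediate. From now on assume (1). We regard it as a mean value property of $\lambda$ and proceed by

1. proving a local Harnack inequality (Lemmas 1 and 2);
2. deducing that $m$ is bounded and $\lambda$ is continuous (Lemma 3);
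3. extending the inequality to long intervals and applying a maximum principle (Lemmas 4 and 5).

Two devices are borrowed. Testing the equation near a minimum is familiar from the theory of nonlocal operators (see e.g. Silvestre (2006)). The estimate for differences in Lemma 1 is a standard concentration bound, related to those of Alon and Yuster (1995).

Let $\mu(dx)=m(x)dx$ and $Q=H^r$, and let $Y$ have survival function $Q$. Then $B(x)=E\,W(Y-x)^k$, so $B$ is continuous and non-increasing, and $B\le H$. Integrands containing $Q$ are zero beyond $\tau$, and $W^0\equiv1$. The letter $c$ denotes positive constants that may depend on $F,K_c,k,r$ and may change from line to line. We will repeatedly use

$$\int_z^\tau Q\lambda\le Q(z),\qquad B(x)\ge W(\ell)^kQ(x+\ell),\qquad \frac{H(z)}{H(x)}\le \exp\Big(-\int_x^z\lambda\Big)\quad(x\le z<\tau). \tag{4}$$

**Lemma 1.** *There are $L>0$ and $\varepsilon\in(0,\tau/3)$ such that $m\ge L$ almost everywhere on $(0,2\varepsilon)$. Moreover $A(0)>0$, $B>0$ on $[0,\tau)$, and*

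$$\mu[x,x+h]\le \frac{6}{B(T)}\,W(h)\qquad\text{whenever } 0\le x\le x+h\le T<\tau, \tag{5}$$

$$W(x+y)\le c\,(W(x)+W(y))\qquad\text{for all }x,y\ge0. \tag{6}$$

*Proof.* Truncating $\nu$ shows that $A$ is an increasing limit of continuous functions, so it is lower semicontinuous. Also $A(0)=\int kW^{k-1}H^{r-1}m^2>0$. Since $A=(B/H)m\le m$ almost everywhere on $(0,\tau)$, the first assertion follows. Hence $W(s)>0$ for $s>0$, and $B>0$ on $[0,\tau)$.

Next,

$$\int_x^{x+h}A=\iint I\{x<y-s\le x+h\}\,kW^{k-1}(s)H^{r-1}(y)\,\mu(ds)\mu(dy).$$

By monotonicity, $kW^{k-1}(s)H^{r-1}(y)$ is a mixture of indicators $I\{b_1<s,\ y<b_2\}$ with $b_1\ge0$ and $b_2\le\infty$. For $s<y$, such an indicator restricts both variables to $(b_1,b_2)$. Let $\mu'$ be the restriction of $\mu$ to this interval, and let $p_j=\mu'[jh,(j+1)h)$. If $s$ is in the $j$th cell and $x<y-s\le x+h$, then $y$ is in one of three cells whose offsets from $j$ do not depend on $j$. The Cauchy–Schwarz inequality gives

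$$(\mu'\otimes\mu')\{x<y-s\le x+h\}\le3\sum_jp_j^2\le6\,(\mu'\otimes\mu')\{0<y-s\le h\}.$$

Mixing over $(b_1,b_2)$, we get $\int_x^{x+h}A\le6\int_0^hA$. Since $B(T)m\le A\le m$ almost everywhere on $[0,T]$, this proves (5).

By (5), $W(2s)\le cW(s)$ for $s\le\varepsilon$. For $s>\varepsilon$ we have $W(2s)\le W(s)/W(\varepsilon)$. This gives (6). ∎

We fix $\varepsilon$ and $L$, and redefine $\lambda$ on a null set so that $\lambda=A/B$ everywhere on $[0,\tau)$. Call a measurable function $u:[0,\tau)\to[0,\infty]$ *harmonic* if

$$B(s)u(s)=\int_s^\tau\nu(y-s)Q(y)u(y)\,dy\qquad\text{for all }s\in[0,\tau).$$

Non-negative constants are harmonic, and so is $\lambda$.

**Lemma 2.** *There is a constant $c$ such that, for every harmonic $u$ and all $0\le t\le x<\tau$ with $x-t\le\varepsilon$,*

$$\int_x^{x+\varepsilon}W(y-x)^{k-1}Q(y)u(y)\,dy\le c\,B(x)u(t).$$

*Proof.* We may assume $u(t)<\infty$. Let $b=\min\{x+\varepsilon,\tau\}$. For $z\in[x,b]$ and $j\in\{1,k\}$ put

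$$J_j(z)=\int_z^bW(y-z)^{j-1}Q(y)u(y)\,dy,\qquad B_j(z)=E\,W(Y-z)^j .$$

Fix $z\in[x,b)$ and let $u_*=\inf_{[t,z]}u\le u(t)$. Take $s\in[t,z]$ with $u(s)<\infty$, and put $d=z-s\le2\varepsilon$. Harmonicity gives

$$B(s)(u(s)-u_*)\ge\int_z^b\nu(y-s)Q(y)u(y)\,dy-u(t)\int_z^\tau\nu(y-s)Q(y)\,dy .$$

In the first integral $y-s\le2\varepsilon$, so almost everywhere

$$\nu(y-s)\ge \tfrac L2\big(W(d)^{k-1}+W(y-z)^{k-1}\big).$$

The second integral equals $E\big(W(d+Y_z)^k-W(d)^k\big)$, where $Y_z=(Y-z)_+$. We have $W(d+v)-W(d)\le cW(v)$ for all $v\ge0$. For $v\le\varepsilon$ this is (5) with $T=3\varepsilon$, and for $v>\varepsilon$ it is trivial. Hence the second integral is at most $c\,(W(d)^{k-1}B_1(z)+B_k(z))$. With $q=c\,u(t)$ for a suitable $c$, we obtain

$$\frac2L\,(u(s)-u_*)\ge W(d)^{k-1}\big(J_1(z)-qB_1(z)\big)+\big(J_k(z)-qB_k(z)\big).$$

The left side can be made arbitrarily small by the choice of $s$. Therefore, for every $z\in[x,b)$,

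$$J_1(z)\le qB_1(z)\qquad\text{or}\qquad J_k(z)\le qB_k(z). \tag{7}$$

For $k=1$, the choice $z=x$ finishes the proof.

Let $k\ge2$, and let $z_0$ be the smallest $z\in[x,b]$ with $J_k(z)\le qB_k(z)$. It exists because $J_k(b)=0$, $J_k$ is right-continuous by monotone convergence, and $B_k$ is continuous. By (7), $J_1\le qB_1$ on $[x,z_0)$. By (6), for $y>x$,

$$W(y-x)^{k-1}\le c\Big(\int_0^{z_0-x}I\{y>x+v\}\,dW^{k-1}(v)+W(y-z_0)^{k-1}\Big).$$

Integrating against $Qu$ yields

$$J_k(x)\le cq\Big(\int_0^{z_0-x}B_1(x+v)\,dW^{k-1}(v)+B_k(z_0)\Big)\le2cq\,B(x).$$

The last step uses $\int_0^\infty W(Y-x-v)\,dW^{k-1}(v)\le W(Y-x)^k$. ∎

**Lemma 3.** *The function $m$ is essentially bounded, and $\lambda$ is finite and continuous on $[0,\tau)$.*

*Proof.* The main task is to make (5) uniform up to $\tau$. For $\varepsilon\le x<\tau$ put

$$R(x)=\frac1{B(x)}\int_x^\tau W(y-x)^{k-1}Q(y)\lambda(y)\,dy .$$

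Split the integral at $x+\varepsilon$. Lemma 2 and (4) give $R(x)\le c\lambda(t)+W(\varepsilon)^{-k}$ for every $t\in[x-\varepsilon,x]$. Averaging over $t$ and using (4) again, we get

$$R(x)\le c\big(1-\log H(x)\big)\le c\,H(x)^{-1/2}. \tag{8}$$

For $h>0$, let $\Omega(h)$ be the supremum of the $\mu$-masses of intervals of length at most $h$. Let $\Omega_x(h)$ be the same supremum over intervals contained in $[0,\tau-x)$. We claim that

$$\int_x^{x+h}Q\lambda\le c\,R(x)Q(x)\Omega_x(h). \tag{9}$$

By (6), there is $c_0\ge1$ such that

$$B(x)\le c_0\big(B(x+v)+W(v)^kQ(x)\big)\qquad\text{for all }x,v\ge0 .$$

Let $v$ be the largest number in $[0,h]$ with $B(x+v)\ge B(x)/(2c_0)$. Then $0<v<\tau-x$. Since $\lambda=A/B$, Fubini's theorem gives

$$\int_x^{x+v}Q\lambda\le\frac{2c_0Q(x)}{B(x)}\int_x^\tau Q(y)\lambda(y)\int_x^{\min\{x+v,\,y\}}\nu(y-t)\,dt\,dy\le2c_0k\,R(x)Q(x)\Omega_x(h),$$

because the inner integral is at most $kW(y-x)^{k-1}\Omega_x(h)$. If $v=h$, this is (9). If $v<h$, then $B(x+v)=B(x)/(2c_0)$, and hence $B(x)\le2c_0W(v)^kQ(x)$. In that case

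$$\int_{x+v}^\tau Q\lambda\le\frac{R(x)B(x)}{W(v)^{k-1}}\le2c_0R(x)Q(x)W(v).$$

Since $W(v)\le\Omega_x(h)$, claim (9) follows.

Now let $x_j=\inf\{y\ge x:H(y)\le2^{-j}H(x)\}$ for $j\ge0$. The non-empty intervals $[x_j,x_{j+1})$ partition $[x,\tau)$. On each of them $H\ge H(x_j)/2$, while $H(x_j)\le2^{-j}H(x)$. We apply (8) and (9) at $x_j$, and use $m=Q\lambda/H^{r-1}$ and $\Omega_{x_j}\le\Omega_x$. This gives

$$\mu\big([x,x+h]\cap[x_j,x_{j+1})\big)\le c\,H(x_j)^{1/2}\,\Omega_x(h).$$

Summing over $j$, we find a constant $c_1$ with

$$\mu[x,x+h]\le c_1H(x)^{1/2}\,\Omega_x(h),\qquad\varepsilon\le x<\tau. \tag{10}$$

Let $h\le\varepsilon$. If $\tau<\infty$, then (5) with $T=\tau-\varepsilon$ bounds $\Omega_x(h)$ in (10) by $cW(h)$. It gives the same bound for intervals starting before $\varepsilon$. If $\tau=\infty$, choose $T\ge\varepsilon$ with $c_1H(T)^{1/2}\le1/2$. Using (5) for intervals starting before $T$ and (10) for the others, we get $\Omega(h)\le\max\{cW(h),\Omega(h)/2\}$. In both cases

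$$\Omega(h)\le cW(h),\qquad 0<h\le\varepsilon. \tag{11}$$

Finally, $B(\varepsilon)W(h)\le\int_0^hA\le k\int\mu[s,s+h]\,\mu(ds)$, that is,

$$\int\frac{\mu[s,s+h]}{W(h)}\,\mu(ds)\ge\frac{B(\varepsilon)}k>0 .$$

By (11) the integrand is uniformly bounded. If $W(h)/h\to\infty$ as $h\to0$, the integrand would tend to zero almost everywhere by Lebesgue's differentiation theorem, contradicting dominated convergence. Hence $W(h)\le ch$ along a sequence $h\to0$. Along this sequence (11) gives $\mu[s,s+h]/h\le c$ for all $s$, so $m\le c$ almost everywhere.

Thus $A$ is the correlation of a bounded function and an integrable one. It is therefore finite and continuous, and so is $\lambda=A/B$. ∎

**Lemma 4.** *For all $\rho,\ell>0$ there is a constant $c(\rho,\ell)$ with the following property. If $u$ is finite and harmonic, $0\le t\le x<\tau$, and $\lambda\ge\rho$ on $[t,x]$, then*

$$\int_x^{x+\ell}\nu(y-x)Q(y)u(y)\,dy\le c(\rho,\ell)\,B(x)u(t).$$

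*Proof.* Fix $z\in[x,x+\ell]$ with $z<\tau$. For $j\ge1$, let $u_j$ be the infimum of $u$ over $[\max\{t,z-j\varepsilon\},z]$. By Lemma 1,

$$\kappa=\min_{0\le d\le\varepsilon}\big(W(d+\varepsilon)^k-W(d)^k\big)>0 .$$

Suppose that $u_{j+1}<u_j$. Then $z-j\varepsilon>t$, and $u_{j+1}$ is approached at points $s\ge t$ of $[z-(j+1)\varepsilon,z-j\varepsilon)$. For such $s$ we use $u\ge u_j$ on $[z-j\varepsilon,z-(j-1)\varepsilon]$, $u\ge u_{j+1}$ on the rest of $[s,z]$, and $u\ge0$ beyond $z$. Since $\int\nu\le1$, this gives

$$B(s)(u(s)-u_{j+1})\ge(u_j-u_{j+1})\,\kappa\,Q(z-(j-1)\varepsilon)-u_{j+1}Q(z).$$

Letting $u(s)\to u_{j+1}$ and using the last inequality in (4), we obtain

$$u_j\le u_{j+1}\Big(1+\frac{Q(z)}{\kappa\,Q(z-(j-1)\varepsilon)}\Big)\le u_{j+1}\Big(1+\kappa^{-1}e^{\rho\ell-\rho(j-1)\varepsilon}\Big).$$

The outer inequality also holds when $u_{j+1}=u_j$. The product of the last factors converges, and $u_j\le u(t)$ for large $j$. Hence $u_1\le c'(\rho,\ell)u(t)$, and Lemma 2 yields

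$$\int_z^{z+\varepsilon}W(y-z)^{k-1}Q(y)u(y)\,dy\le cB(z)u_1\le c\,c'(\rho,\ell)B(x)u(t). \tag{12}$$

Put $z_i=x+i\varepsilon/2$. By Lemma 3, $\nu(y-x)\le cW(y-z_0)^{k-1}$ almost everywhere on $[x,x+\varepsilon]$. Also $\nu(y-x)\le cW(y-z_i)^{k-1}$ almost everywhere on $[z_i+\varepsilon/2,z_i+\varepsilon]$, because $W(y-z_i)\ge W(\varepsilon/2)$ there. Summing (12) over the points $z_i\le x+\ell$ that lie below $\tau$ proves the lemma. ∎

**Lemma 5.** *Let $u$ be bounded, continuous and harmonic, with $\inf u=0$. Suppose that, for some $\rho>0$, we have $\lambda\ge\rho$ wherever $u\le\rho$. Then $u\equiv0$.*

*Proof.* Put $\omega(\ell)=W(\ell)^{-k}\int_\ell^\infty\nu$, which tends to zero as $\ell\to\infty$. By (4),

$$\int_{x+\ell}^\infty\nu(y-x)Q(y)\,dy\le\omega(\ell)B(x).$$

Together with Lemma 4, this shows that

$$u(x)\le c(\rho,\ell)u(t)+\omega(\ell)\sup u\qquad\text{whenever }\lambda\ge\rho\text{ on }[t,x]. \tag{13}$$

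Let $0<\sigma<\rho$. Choose $\ell$ with $\omega(\ell)\sup u<\sigma/2$. Then choose $t$ with $u(t)<\sigma$ and $c(\rho,\ell)u(t)<\sigma/2$. If there were a first point $x>t$ with $u(x)=\sigma$, then (13) would apply and give $u(x)<\sigma$. Hence $u<\sigma$ on $[t,\tau)$.

Suppose that $\max_{[0,t]}u\ge\sigma$, and let $s$ be the largest point at which this maximum is attained. Then $u(y)<u(s)$ for all $y\in(s,\tau)$, which contradicts harmonicity at $s$. Thus $u<\sigma$ everywhere, and $\sigma$ was arbitrary. ∎

We can now finish the proof of the theorem. Let $\rho=\lambda(0)$, which is positive and finite by Lemmas 1 and 3. If $\lambda(x)>\rho$, let $t$ be the last point before $x$ with $\lambda(t)=\rho$. Then $\lambda\ge\rho$ on $[t,x]$. Lemma 4 with $u=\lambda$, together with (4), gives

$$\lambda(x)\le c(\rho,\varepsilon)\rho+\frac{\|\nu\|_\infty Q(x+\varepsilon)}{B(x)}\le c(\rho,\varepsilon)\rho+\frac{\|\nu\|_\infty}{W(\varepsilon)^k}.$$

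Hence $\lambda^*=\sup_{[0,\tau)}\lambda$ is finite. Lemma 5, applied to $u=\lambda^*-\lambda$ with $\lambda^*/2$ in place of $\rho$, shows that $\lambda\equiv\lambda^*$ on $[0,\tau)$. ∎

### Proof of Theorem 2.2

Let $\psi(s)=s^{-2}e^{-1/s}$. Consider the Markov chain on $(0,1]$ given by $v_{n+1}=v_n-S_{n+1}$, where $S_{n+1}$ has conditional density proportional to $\psi$ on $(0,v_n)$. We may take $1/S_{n+1}=1/v_n+e_{n+1}$ with independent standard exponential variables $e_n$. Then $l_n=-\log v_n\ge0$ satisfies

$$l_{n+1}=2l_n+\log(v_n+1/e_{n+1}),\qquad|\log(v_n+1/e_{n+1})|\le1+|\log e_{n+1}| .$$

Hence $\Theta=\lim_n2^{-n}l_n\geq0$ exists almost surely, and

$$|\Theta-l_0|\le\sum_{n\ge1}2^{-n}(1+|\log e_n|)<\infty. \tag{14}$$

Let $\phi(z)=\cos(2\pi\log_2z)$ for $z>0$, let $\phi(0)=0$, and put $u(v)=E(\phi(\Theta)\mid v_0=v)$. The limit associated with the shifted chain $(v_{n+1})$ is $2\Theta$, and $\phi(2z)=\phi(z)$. The Markov property therefore gives

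$$u(v)=e^{1/v}\int_0^v\psi(s)u(v-s)\,ds,\qquad0<v\le1. \tag{15}$$

In particular, $u$ is continuous. The bound in (14) does not depend on $v_0$, so $\Theta/l_0\to1$ almost surely as $v_0\to0$. Thus $u(v)-\phi(-\log v)\to0$ as $v\to0$, and $u$ is not constant.

Define $\lambda(x)=2+u(1-x)\in[1,3]$ for $x<1$, and $\lambda(x)=2$ for $x\ge1$. Let

$$K_c(x)=\exp\Big(-\int_0^x(3-\lambda)\Big)I\{x<1\}.$$

This is a survival function, and $H(x)=e^{-3x}I\{x<1\}$. Let $\nu_V$ be any smooth positive density on $(0,\infty)$ that is proportional to $e^{3s}\psi(s)$ on $(0,1]$. As a function of $s$, the product $\nu_V(s)H(s+x)$ is then proportional to $\psi(s)I\{s<1-x\}$. So (2) is exactly (15) with $v=1-x$. ∎

### Proof of Theorem 3.1

Under $H_0$ we have $m=\lambda_0H$ and $A=\lambda_0B$. Let $p_t(y)=\int_0^ym(y-x)H(x)e^{-tx}dx$, and let $\mathcal M_i$ be as in Section 4. Direct integration of $g=g(Z_1,Z_2,Z_3;t)$ gives

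$$E(g\mid Z_1)=\delta_1\int_0^\infty e^{-tx}\big(m(X_1+x)H(x)-m(x)H(X_1+x)\big)dx=0,$$

$$E(g\mid Z_2)=\delta_2\,p_t(X_2)-\lambda_0\int_0^{X_2}p_t(y)\,dy,$$

$$E(g\mid Z_3)=\lambda_0\int_0^{X_3}B(y)e^{-ty}dy-\delta_3B(X_3)e^{-tX_3}.$$

The influence function of $U_n(t)$ is therefore $\zeta_i(t)=\mathcal M_i(w_t)$. Since $|g|\le1$, Hoeffding's decomposition gives, uniformly in $t$,

$$E\Big(U_n(t)-\frac1n\sum_{i=1}^n\zeta_i(t)\Big)^2\le\frac c{n^2}.$$

The $\zeta_i$ are i.i.d. bounded centered elements of $\mathcal H$, so the central limit theorem in Hilbert space applies.

The variable $\mathcal M_i(\phi)$ is the integral of $\phi$ with respect to the counting process martingale of the $i$th failure. Hence $E\,\mathcal M_i(\phi_1)\mathcal M_i(\phi_2)=\int\phi_1\phi_2\,m$, which gives the covariance. The limit is non-degenerate because $w_t$ is continuous, $w_t(0)=-B(0)<0$, and $m>0$ near zero. The last assertion follows by expanding $\eta$ in eigenfunctions of its covariance operator. ∎

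### Proof of Theorem 3.2

a) Given $Z_i$, the variable $3U_{n,i}(t)$ is a $U$-statistic of degree two with a bounded kernel and mean $\zeta_i(t)$. Hence $E\|\widehat\zeta_i-\zeta_i\|^2\le c/(an)$, and

$$E\Big\|n^{-1/2}\sum_i\xi_i(\widehat\zeta_i-\zeta_i)\Big\|^2\to0 .$$

By the conditional multiplier central limit theorem (Ledoux and Talagrand (1991), Chapter 10), the conditional law of $n^{-1/2}\sum_i\xi_i\zeta_i$ converges almost surely to the law of $\eta$. The distribution function of $\|\eta\|^2$ is continuous and strictly increasing on $[0,\infty)$. So $q_n^*$ converges in probability to its $(1-\alpha)$-quantile $q$, and a) follows from Theorem 3.1.

b) Since $|\widehat\zeta_i|\le6$, Markov's inequality gives $q_n^*\le36/(a\alpha)$ for every sample. The kernel is bounded, so $M_{n,a}\to\|\theta\|^2$ in probability. This limit is positive by (3) and Theorem 2.1.

c) Under $H_0$ the log-likelihood ratio equals

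$$\sum_{i=1}^n\Big(\delta_i\log\Big(1+\frac{\gamma(X_i)}{\sqrt n}\Big)-\frac{\lambda_0}{\sqrt n}\int_0^{X_i}\gamma\Big)=\frac1{\sqrt n}\sum_{i=1}^n\mathcal M_i(\gamma)-\frac12\int\gamma^2m+o_P(1).$$

The alternatives are thus contiguous, and $q_n^*\to q$ in probability under them as well. By Le Cam's third lemma, $\sqrt n\,U_n\xrightarrow{D}\eta+d$, where

$$d(t)=\int w_t\gamma m=\lambda_0\int_0^\tau e^{-tx}H(x)\int_0^\infty m(s)H(s+x)\big(\gamma(s+x)-\gamma(x)\big)\,ds\,dx .$$

Suppose that $d\equiv0$. Then $\gamma(x)=B(x)^{-1}\int m(s)H(s+x)\gamma(s+x)\,ds$ almost everywhere on $(0,\tau)$. The right side is a bounded continuous version of $\gamma$. For this version $\sup\gamma-\gamma$ is harmonic, so it vanishes by Lemma 5 with $\rho=\lambda_0$. This contradicts the assumption on $\gamma$. Hence $d\ne0$ in $\mathcal H$.

In an orthonormal eigenbasis of the covariance operator, with zero eigenvalues included,

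$$\|\eta+d\|^2=\sum_j(\sqrt{\upsilon_j}N_j+d_j)^2 .$$

The summands are independent, and each is stochastically at least $\upsilon_jN_j^2$. Choose $j$ with $d_j\ne0$ and put $S=\sum_{i\ne j}\upsilon_iN_i^2$. Then

$$P(\|\eta+d\|^2\le q)\le P\big((\sqrt{\upsilon_j}N_j+d_j)^2+S\le q\big)<P(\upsilon_jN_j^2+S\le q)=1-\alpha .$$

If $\upsilon_j>0$, the inequality is strict because $P(S<q)>0$. If $\upsilon_j=0$, it is strict because $S=\|\eta\|^2$ has a strictly increasing distribution function. Since $\|\eta+d\|^2$ has no atoms, c) follows. ∎

## References

Akritas, M. G. (2000). The central limit theorem under censoring. *Bernoulli* 6, 1109–1120.

Alon, N. and Yuster, R. (1995). The 123 theorem and its extensions. *J. Combin. Theory Ser. A* 72, 322–331.

Bothma, E., Allison, J. S., Cockeran, M. and Visagie, I. J. H. (2020). Kaplan–Meier based tests for exponentiality in the presence of censoring. arXiv:2011.04519.

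Cuparić, M. and Milošević, B. (2020). New characterization based exponentiality tests for randomly censored data. arXiv:2011.07998.

Cuparić, M. and Milošević, B. (2024). To impute or to adapt? Model specification tests' perspective. *Statistical Papers*, doi:10.1007/s00362-023-01421-4.

Escanciano, J. C. and de Uña-Álvarez, J. (2026). Goodness-of-fit tests for censored and truncated data: maximum mean discrepancy over regular functionals. arXiv:2602.08108.

Fernández, T. and Gretton, A. (2019). A maximum-mean-discrepancy goodness-of-fit test for censored data. *Proc. AISTATS*; arXiv:1810.04286.

Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika* 52, 203–223.

Hjort, N. L. (1990). Goodness of fit tests in models for life history data based on cumulative hazard rates. *Ann. Statist.* 18, 1221–1258.

Lau, K.-S. and Rao, C. R. (1982). Integrated Cauchy functional equation and characterizations of the exponential law. *Sankhyā Ser. A* 44, 72–90.

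Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lin, D. Y., Sun, W. and Ying, Z. (1999). Nonparametric estimation of the gap time distributions for serial events with censored data. *Biometrika* 86, 59–70.

Puri, P. S. and Rubin, H. (1970). A characterization based on the absolute difference of two i.i.d. random variables. *Ann. Math. Statist.* 41, 2113–2122.

Rao, C. R. and Shanbhag, D. N. (1996). A note on a characteristic property based on order statistics. *Proc. Amer. Math. Soc.* 124, 299–302.

Rossberg, H.-J. (1972). Characterization of the exponential and the Pareto distributions by means of some properties of the distributions which the differences and quotients of order statistics are subject to. *Math. Operationsforsch. Statist.* 3, 207–216.

Silvestre, L. (2006). Hölder estimates for solutions of integro-differential equations like the fractional Laplace. *Indiana Univ. Math. J.* 55, 1155–1174.

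Wang, W. and Wells, M. T. (1998). Nonparametric estimation of successive duration times under dependent censoring. *Biometrika* 85, 561–572.

Xu, J.-L. and Yang, G. L. (1995). A note on a characterization of the exponential distribution based on a type II censored sample. *Ann. Statist.* 23, 769–773.
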